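\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\PCM}{\mathcal{PCM}}

\title{The nonzero spectra of large pairwise comparison matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The eigenvector method obtains both the weights and the inconsistency of a pairwise comparison matrix from an eigenvalue problem. We determine which nonzero eigenvalues, and which Jordan blocks for them, the matrix $A/n$ can have, where $A$ is an inconsistent pairwise comparison matrix and neither its order $n$ nor the scale of its elements is restricted. Three conditions are necessary and sufficient: there is a simple, strictly dominant eigenvalue greater than $1$, the first two power sums of the eigenvalues equal $1$, and all higher power sums exceed $1$. Every nonsingular real Jordan form with these properties occurs in all sufficiently large orders. It even occurs for matrices that can be made consistent by altering a number of elements independent of $n$. The matrices can be chosen so that the principal right eigenvector is inefficient for $A$ and efficient for $A^T$. Hence, apart from consistency, no condition on the nonzero spectrum of $A/n$ guarantees efficiency in all orders.
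\end{abstract}

\section{Introduction}

A decision maker who has to weight $n$ criteria or alternatives is often asked to estimate their ratios two at a time. The answers form a pairwise comparison matrix (PCM), that is, a matrix $A=[a_{ij}]$ of positive numbers with $a_{ij}a_{ji}=1$ for all $i,j$. We write $\PCM_n$ for the set of PCMs of order $n$. A PCM is consistent if $a_{ij}a_{jk}=a_{ik}$ for all $i,j,k$. Saaty's eigenvector method \cite{Saaty} takes the principal right eigenvector $w^{EM}$ as the weight vector, and it measures inconsistency by $CI=(\lambda_{\max}-n)/(n-1)$, where $\lambda_{\max}$ is the principal eigenvalue. A recent survey of the method is \cite{BozokiCsato}.

The method rests on a fact about the spectrum. A consistent PCM has the eigenvalues $n,0,\dots,0$, while an inconsistent one has $\lambda_{\max}>n$. Shiraishi, Obata and Daigo \cite{SOD} found two further restrictions: in $\det(\lambda I-A)$ the coefficient of $\lambda^{n-2}$ vanishes, and that of $\lambda^{n-3}$ is negative unless $A$ is consistent. Whole characteristic polynomials have been computed for PCMs that differ from a consistent one in a few positions. Farkas, R\'ozsa and Stubnya \cite{FRS} and Farkas \cite{Farkas} treated perturbations within one row and column. \'Abele-Nagy, Boz\'oki and Reb\'ak \cite{ABR} treated two perturbed elements in arbitrary positions. Their polynomials are a power of $\lambda$ times a factor of degree at most five, whatever the order is.

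In \cite{ABR} these polynomials are the first step of a proof that $w^{EM}$ is efficient (Pareto optimal) for double perturbed PCMs. Efficiency fails in general \cite{BCC}, even for arbitrarily small $CI$ \cite{Bozoki}, and \cite{ABR} asks for a condition that characterizes it. This suggests two questions. Which factors can appear in the characteristic polynomial when more elements, or all of them, are perturbed? And how much does this factor say about efficiency?

The first question is the inverse eigenvalue problem for PCMs. Since $\tr A=n$, matrices of different orders are compared through $A/n$. We give a necessary and sufficient condition on the nonzero eigenvalues of $A/n$ and their Jordan blocks, with the order left free. Everything that occurs at all occurs in every sufficiently large order, with a bounded number of perturbed elements. The construction also answers the second question in these orders: each such spectrum, other than the consistent one, is compatible both with efficiency and with inefficiency.

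The closest earlier result is the theorem of Boyle and Handelman \cite{BH}, which characterizes the nonzero spectra of primitive nonnegative real matrices of unrestricted order. Laffey \cite{Laffey} gave a constructive proof for positive power sums. Prescribing Jordan blocks for primitive matrices is the subject of the Generalized Spectral Conjecture, see \cite{BH93,BS}; we do not use it. These results do not yield PCMs, because a PCM has to satisfy an equation for every pair of indices, and the conditions we obtain differ from theirs. Our proof does borrow from this literature. Polynomial matrices and power series are used as in \cite{KOR,BS}, and the matrix at the centre of the proof is a bordered block version of Laffey's matrix.

Section 2 contains the definitions, the necessary conditions and two examples. Section 3 presents the main result with an outline of its proof, and Section 4 concludes. The complete proofs are in the Appendix.

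\section{Spectrum, efficiency and perturbed pairwise comparison matrices}

\begin{definition}
Let $A\in\PCM_n$. A positive vector $w'$ \emph{dominates} a positive vector $w$ if
\[
\left|a_{ij}-\frac{w'_i}{w'_j}\right|\le\left|a_{ij}-\frac{w_i}{w_j}\right|\qquad\text{for all } i,j,
\]
and at least one of these inequalities is strict. A positive vector that is not dominated is \emph{efficient}.
\end{definition}

\begin{theorem}[{\cite[Corollary 10]{BCC}}]\label{thm:BCC}
A positive vector $w$ is efficient for $A\in\PCM_n$ if and only if the digraph on $\{1,\dots,n\}$ with an arc $i\to j$ whenever $i\ne j$ and $w_i/w_j\ge a_{ij}$ is strongly connected.
\end{theorem}

A PCM is \emph{$p$-perturbed} if it becomes consistent after altering at most $p$ elements together with their reciprocals.

\begin{theorem}[\cite{AB,ABR}]
The principal right eigenvector of a $2$-perturbed PCM is efficient.
\end{theorem}

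For $p=3$ efficiency depends on the values of the perturbed elements \cite{FF,FP}. Furtado and Johnson \cite{FJ} showed that every PCM is a principal submatrix of one with an efficient, and of one with an inefficient principal right eigenvector.

Every real square matrix is similar to the direct sum of an invertible and a nilpotent matrix. The invertible summand is unique up to similarity and is called the \emph{nonsingular part}. It records the nonzero eigenvalues and their Jordan blocks.

\begin{definition}
The \emph{core} of $A\in\PCM_n$ is the nonsingular part of $A/n$, regarded up to similarity.
\end{definition}

The core of a consistent PCM is the $1\times1$ matrix $(1)$. By \cite[Propositions 1 and 2]{ABR}, the core of a $2$-perturbed PCM has order at most five.

\begin{definition}
A real invertible matrix $C$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] it has an algebraically simple eigenvalue $\rho>1$, and its other eigenvalues have modulus less than $\rho$;
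\item[(A2)] $\tr C=\tr C^2=1$;
\item[(A3)] $\tr C^k>1$ for every $k\ge3$.
\end{itemize}
\end{definition}

Admissibility depends only on the eigenvalues. Under (A1) we have $\tr C^k\to\infty$, so only finitely many of the inequalities (A3) need to be checked. The restrictions of \cite{Saaty,SOD} correspond to (A1), (A2) and the case $k=3$ of (A3).

\begin{proposition}\label{prop:nec}
The core $C$ of an inconsistent matrix $A\in\PCM_n$ is admissible, and
\begin{equation}\label{eq:order}
n\ge 4\,\frac{\tr C^3-1}{\tr C^4-1}.
\end{equation}
\end{proposition}

\begin{proof}
Condition (A1) follows from Perron's theorem and from $\lambda_{\max}>n$. For a sequence $\gamma=(i_1,\dots,i_k)$ of indices put $\pi_\gamma=a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ki_1}$. Reversing $\gamma$ inverts $\pi_\gamma$, so
\[
n^k(\tr C^k-1)=\tr A^k-n^k=\sum_\gamma\left(\frac{\pi_\gamma+\pi_\gamma^{-1}}{2}-1\right).
\]
All terms are nonnegative, and they vanish for $k\le2$. For $k\ge3$ a positive term is obtained by taking an inconsistent triple and repeating its last index. This proves (A2) and (A3).

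For $k=4$, keep only the sequences with three distinct indices in which two cyclically adjacent places hold the same index. There are four choices of these places, and each contributes $\tr A^3-n^3$. This gives (\ref{eq:order}).
\end{proof}

\begin{example}\label{ex:jordan}
Let the real matrix $C$ have the simple eigenvalue $5$ and the double eigenvalues $-1\pm i\sqrt7$. Then $\tr C=\tr C^2=1$, and $\tr C^k\ge5^k-4\cdot8^{k/2}>1$ for $k\ge3$. Thus $C$ is admissible, whether or not it is diagonalizable.
\end{example}

\begin{example}\label{ex:large}
For $0<\theta<1$ let
\[
C=\begin{pmatrix}1&1&0&0\\0&0&1&0\\0&0&0&1\\ \theta&1&0&0\end{pmatrix}.
\]
This matrix is invertible and primitive. The cycles of its digraph are a loop, a $3$-cycle and a $4$-cycle through the vertex of the loop, so it is admissible. Since $\tr C^3=4$ and $\tr C^4=1+4\theta$, a PCM with core $C$ has order at least $3/\theta$. The order needed to realize a core therefore cannot be bounded in terms of the size of the core.
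\end{example}

\section{Main result: every admissible matrix is a core in all large orders}

\begin{theorem}\label{thm:main}
A real invertible matrix $C$ is the core of an inconsistent PCM if and only if it is admissible. If it is, then for every sufficiently large $n$ there is a matrix $A\in\PCM_n$ with core $C$. Either one of the following can be required in addition:
\begin{itemize}
\item[(a)] $A$ is $p$-perturbed;
\item[(b)] all elements of $A$ lie in $[1/c,c]$.
\end{itemize}
Here $p$ and $c$ depend on $C$ but not on $n$.
\end{theorem}

\begin{theorem}\label{thm:eff}
Let $C$ be admissible, let $K>1$, and let $A_0$ be any PCM. Allow $p$, $c$ and the lower bound on $n$ to depend on $K$ and $A_0$ as well. Then, in both cases (a) and (b), the matrix $A$ of Theorem \ref{thm:main} can be chosen so that
\begin{itemize}
\item[(i)] $A_0$ is a principal submatrix of $A$;
\item[(ii)] the principal right eigenvector of $A$ is inefficient, and it is dominated by a vector obtained by multiplying some of its coordinates by $K$;
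\item[(iii)] the principal right eigenvector of the PCM $A^T$ is efficient for $A^T$.
\end{itemize}
\end{theorem}

\begin{proof}[Outline of the proof]
Necessity is Proposition \ref{prop:nec}. The rest is proved in the Appendix along the following lines.

Divide the $n$ alternatives into groups of relative sizes $d_1,\dots,d_m$, and let the members of a group be copies of each other. The core is then the nonsingular part of a positive $m\times m$ matrix $M$ with
\begin{equation}\label{eq:rec}
M_{ii}=d_i,\qquad M_{ij}M_{ji}=d_id_j .
\end{equation}
If the first group holds nearly all alternatives, then $(d_1,\dots,d_m)$ is close to $(1,0,\dots,0)$. In the limit the equations (\ref{eq:rec}) describe a nonnegative matrix whose digraph has a single loop, of weight $1$, and no $2$-cycle. We first solve this limiting problem.

Proposition \ref{prop:poly} replaces $I-tC$ by an equivalent polynomial matrix in which the loop is separated from the other cycles. This is where (A3) is used. Proposition \ref{prop:H} turns the polynomial matrix into a nonnegative block matrix
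\begin{equation}\label{eq:H}
H=\begin{pmatrix}
E&I&&&&\\
0&0&\frac{N-1}{N}I&&&\\
*&0&0&\frac{N-2}{N}I&&\\
*&*&0&0&\ddots&\\
\vdots&&\ddots&\ddots&\ddots&\frac1N I\\
*&*&\cdots&*&0&0
\end{pmatrix}
\end{equation}
with nonsingular part $C$. Here $E=\diag(1,0,\dots,0)$, each $*$ is a positive block, and the empty blocks are zero.

Proposition \ref{prop:M} fills in the zeros of $H$ according to (\ref{eq:rec}). This disturbs the eigenvalues, but the first block column can be adjusted so that the nonsingular part is restored exactly. Finally, the two principal eigenvectors of $H$ are known explicitly, and they give (ii) and (iii).
\end{proof}

\begin{remark}
The matrices $A$ and $A^T$ are similar. Hence a condition on the core that holds for even one inconsistent PCM cannot imply efficiency in all orders, and it cannot imply inefficiency in all orders either. In this sense Boz\'oki's observation \cite{Bozoki}, that a small principal eigenvalue does not ensure efficiency, extends to the entire spectrum.
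\end{remark}

By the proof of Proposition \ref{prop:nec}, the number $\tr A^k/n^k-1$ is the mean inconsistency of the closed chains of $k$ comparisons. The next statement shows that, when the order is free, these means, the principal eigenvalue and any finite part of the remaining spectrum can be chosen independently.

\begin{corollary}\label{cor:free}
Let $J\ge3$, let $\rho,\sigma_3,\dots,\sigma_J>1$, and let $C'$ be a real invertible matrix with spectral radius less than $\rho$. For every sufficiently large $n$ there is a matrix $A\in\PCM_n$ with
\[
\lambda_{\max}=\rho n,\qquad \tr A^k=\sigma_kn^k\quad(3\le k\le J),
\]
whose core has $C'$ as a direct summand.
\end{corollary}

For instance, an arbitrarily small $CI$ can occur together with an arbitrarily large mean inconsistency of triples and with a Jordan block of any size at the eigenvalue $0.99\,\lambda_{\max}$.

\section{Conclusions}

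Conditions (A1)--(A3) are the complete list of restrictions on the normalized nonzero spectrum of an inconsistent PCM of unrestricted order, and there is no further restriction on the Jordan blocks beyond those of a real matrix. Matrices with a bounded number of perturbed elements, of which the double perturbed ones are an early case, already exhibit every possibility. In large orders each possibility occurs with an efficient and with an inefficient principal right eigenvector. A characterization of efficiency, as asked for in \cite{ABR}, must therefore use more than the core.

The theorems do not solve the inverse eigenvalue problem for a fixed order. Example \ref{ex:large} shows that further conditions appear there, and our proof gives no explicit upper bound on the least order or on the least number of perturbed elements. Nor do the theorems cover a scale fixed in advance, such as $[1/9,9]$, on which $\lambda_{\max}/n$ is bounded. Both problems remain for future work.

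\newpage
\section*{Appendix}

The coefficient of $t^k$ in a scalar, vector or matrix power series $F$ is denoted by $F_{[k]}$. We write $e=(1,\dots,1)^T$, and $e_i$ for the $i$th unit vector.

For a fixed $R\in(0,1)$ let $\D=\{t\in\mathbb{C}:|t|\le R\}$, and let $\cO$ be the ring of real power series with radius of convergence greater than $R$. Closeness and convergence in $\cO$ refer to the maximum norm on $\D$, entry by entry for matrices. Two standard facts will be used. The Taylor polynomials of $F\in\cO$ converge to $F$, and their derivatives converge to $F'$. Also, division by a fixed polynomial without zeros on $|t|=R$ is continuous on the set of its multiples in $\cO$, by the maximum principle.

Let $h\in\cO^{r\times r}$ and $Y\in\cO^{r\times s}$. We call $(h,Y)$ a \emph{positive pair} if
\begin{itemize}
\item $\det h$ has exactly one zero $\tau$ in $\D$, counted with multiplicity, and $0<\tau<R$;
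\item every entry of $h^{-1}Y$ has a pole at $\tau$, and all its Taylor coefficients are strictly positive.
\end{itemize}

\begin{lemma}\label{lem:open}
Every pair over $\cO$ that is sufficiently close to a positive pair is positive.
\end{lemma}

\begin{proof}
An entry of $h^{-1}Y$ has the form $F/G$, where $G=\det h$ and $F$ is an entry of $\adj(h)Y$. Let $\tilde F,\tilde G\in\cO$ be close to $F,G$. By Rouch\'e's theorem $\tilde G$ has exactly one zero $\tilde\tau$ in $\D$, and $\tilde\tau$ is close to $\tau$. It is real, because nonreal zeros come in pairs. The residue theorem gives
\[
(\tilde F/\tilde G)_{[k]}=\tilde c\,\tilde\tau^{-k}+\frac1{2\pi i}\oint_{|t|=R}\frac{\tilde F(t)\,dt}{\tilde G(t)\,t^{k+1}},
\qquad
\tilde c=-\frac{\tilde F(\tilde\tau)}{\tilde\tau\,\tilde G'(\tilde\tau)} .
\]
The integral is $O(R^{-k})$, uniformly in a neighbourhood of $(F,G)$. At $(F,G)$ itself $\tilde c$ is nonzero because of the pole, and hence positive because the coefficients are positive. In a small neighbourhood, then, $\tilde c$ is bounded below by a positive constant and $\tilde\tau$ is bounded above by a constant less than $R$. So the pole persists, and all coefficients beyond a fixed index are positive. The finitely many others stay positive by continuity.
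\end{proof}

\begin{lemma}\label{lem:approx}
Let $\bar U\in\cO^{r\times r}$ and $\det\bar U=1$. Arbitrarily close to $\bar U$ there are real polynomial matrices $U$ with $\det U=1$ and $U\equiv\bar U\pmod{t^3}$.
\end{lemma}

\begin{proof}
A nonzero $G\in\cO$ is a unit of $\cO$ times a real polynomial whose zeros are the zeros of $G$ in $\D$. Let $F\in\cO$, and let $F_1$ be its Hermite interpolation polynomial at these zeros. Then $F_1$ is real, $G$ divides $F-F_1$, and $F_1$ either vanishes identically or has fewer zeros in $\D$ than $G$. Thus $\cO$ is a Euclidean domain.

Over a Euclidean domain, a matrix of determinant $1$ is a product of elementary matrices $I+Fe_ie_j^T$ with $i\ne j$. Write $\bar U$ in this way, and replace each $F$ by a Taylor polynomial of high degree.
\end{proof}

\begin{lemma}\label{lem:jet}
To every real $r\times r$ matrix polynomial $G=I+tG_{[1]}+t^2G_{[2]}$ one can assign a real polynomial matrix $W(G)$ of determinant $1$ so that
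\begin{itemize}
\item[(i)] its degree is at most a number $\kappa_r$ depending only on $r$;
\item[(ii)] its coefficients are polynomials in those of $G$, and $W(I)=I$;
\item[(iii)] $W(G)\equiv G\pmod{t^3}$ whenever $\det G\equiv1\pmod{t^3}$.
\end{itemize}
\end{lemma}

\begin{proof}
We compute in $\R[t]/(t^3)$. An element with constant term $1$ is invertible there, and the coefficients of its inverse are polynomials in its own. Gaussian elimination therefore gives $G=L_1\diag(a_1,\dots,a_r)L_2$, with unitriangular $L_1,L_2$ and with each $a_i$ of constant term $1$, and all of these depend polynomially on $G$.

Put $b_i=a_1\cdots a_i$. For $i<r$ let $D_i$ act as $\diag(b_i,b_i^{-1})$ on the coordinates $i,i+1$ and as the identity on the others. If $\det G=1$ in this ring, then $G=L_1D_1\cdots D_{r-1}L_2$. For arbitrary $G$, expand each $D_i$ in the product $L_1D_1\cdots D_{r-1}L_2$ by
\[
\begin{pmatrix}b&0\\0&b^{-1}\end{pmatrix}=
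\begin{pmatrix}1&b\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\-b^{-1}&1\end{pmatrix}
\begin{pmatrix}1&b\\0&1\end{pmatrix}
\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
Replace every entry of every factor by its representative of degree at most $2$. Each factor then has determinant $1$ over $\R[t]$, and their product over $\R[t]$ is the required $W(G)$.
\end{proof}

Let $V$ be the space of polynomials $z$ of degree at most $N$ with coefficients in $\R^r$. We identify $V$ with $\R^m$, where $m=r(N+1)$, by listing the blocks $z_{[0]},\dots,z_{[N]}$ in this order. Blocks are numbered from $0$ and coordinates from $1$. For an $r\times r$ polynomial matrix $Q$ of degree at most $N+1$ with $Q_{[0]}=I$, the block companion matrix $\Gamma_Q$ is defined by
\[
\Gamma_Qz=\frac{z-Qz_{[0]}}{t}\qquad(z\in V).
\]
Its superdiagonal blocks equal $I$, its block $(k,0)$ is $-Q_{[k+1]}$, and its other blocks vanish.

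\begin{lemma}\label{lem:comp}
We have $\det(I-t\Gamma_Q)=\det Q$. If $Q=(I-tC)U$ with a real matrix $C$ and a real polynomial matrix $U$ of determinant $1$, then $\Gamma_Q$ and $C$ have similar nonsingular parts.
\end{lemma}

\begin{proof}
In $I-t\Gamma_Q$ add $t^k$ times block row $k$ to block row $0$, for $k=1,\dots,N$. Block row $0$ becomes $(Q,0,\dots,0)$, and the submatrix on the blocks $1,\dots,N$ is unitriangular. This gives the determinant, and it shows that $I-t\Gamma_Q$ is equivalent to $Q\oplus I$ over $\R[t]$. If $Q=(I-tC)U$, then $I-t\Gamma_Q$ and $I-tC$ therefore have the same nonconstant invariant factors.

For any matrix $M$ with nonsingular part $M_1$, the matrix $I-tM$ is equivalent to $(tI-M_1^{-1})\oplus I$. So these invariant factors determine $M_1$ up to similarity.
\end{proof}

From now on fix $C$, $K$ and $A_0$ as in Theorem \ref{thm:eff}. By appending zero rows and columns to $C$, or rows and columns of ones to $A_0$, we may assume that both have order $r$. This changes neither the nonsingular part of $C$ nor the numbers $s_k=\tr C^k$, and invertibility of $C$ will not be needed. Since $\rho$ is simple, after a real similarity we also have
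\[
Ce=\rho e,\qquad e^TC=\rho e^T .
\]
Put $\Pi=ee^T/r$ and $E=e_1e_1^T$. By (A1) we can choose $R$ with $1/\rho<R<1$ such that $R|\lambda|<1$ for every eigenvalue $\lambda\neq\rho$ of $C$. Define
\begin{equation}\label{eq:fg}
f=\det(I-tC)=\exp\Big(-\sum_{k\ge1}\frac{s_k}{k}t^k\Big),\qquad
g=\frac{f}{1-t}=\exp\Big(-\sum_{k\ge3}\frac{s_k-1}{k}t^k\Big).
\end{equation}
These are identities of power series, and the last one uses (A2). Both $f$ and $g$ belong to $\cO$, and their only zero in $\D$ is the simple zero $1/\rho$.

\begin{proposition}\label{prop:poly}
There are real $r\times r$ polynomial matrices $h,u,U$, a real polynomial vector $\mu$ and a vector $v\in\R^r$ such that, with $P=(I-tC)U$,
\begin{itemize}
\item[(i)] $\det U=1$, $\;h\equiv I\pmod{t^3}$, and $P=h(I-tE)-t^3u$;
\item[(ii)] $(1-\rho t)\mu=Pv$ and $v_1=1$;
\item[(iii)] $(h,-h'/t^2)$, $(h,u)$ and $(h,\mu-Kt^2ue_1)$ are positive pairs;
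\item[(iv)] $e^Th(1/\rho)e_1>0$.
\end{itemize}
\end{proposition}

\begin{proof}
We start from explicit power series. Let
\[
\bar h=I-\Pi+g\Pi,\qquad \bar P=\bar h(I-tE),\qquad \bar U=(I-tC)^{-1}\bar P .
\]
Then $\bar h\equiv I\pmod{t^3}$, $\det\bar h=g$ and $\det\bar U=1$. The entries of $\bar U$ belong to $\cO$, because
\[
(I-tC)^{-1}\bar h=\big(I-t(C-\rho\Pi)\big)^{-1}(I-\Pi)+\frac{g}{1-\rho t}\,\Pi .
\]
Further, let
\[
\bar u=\frac{\Pi(I-tE)}{(1-t)^2},\qquad
\bar v=\Big(1,1-\frac1\rho,\dots,1-\frac1\rho\Big)^T,\qquad
\bar\mu=\frac{\bar P\bar v}{1-\rho t}.
\]
We have $(I-E/\rho)\bar v=(1-1/\rho)e$ and $\bar h(1/\rho)e=0$. Hence $\bar P(1/\rho)\bar v=0$ and $\bar\mu\in\cO^r$. From $\bar h^{-1}\Pi=\Pi/g$ and (\ref{eq:fg}) we get
\begin{align*}
\bar h^{-1}(-\bar h'/t^2)&=\sum_{k\ge3}(s_k-1)t^{k-3}\,\Pi,\\
\bar h^{-1}\bar u&=\frac{\Pi(I-tE)}{(1-t)f},\\
\bar h^{-1}\bar\mu&=\frac{(I-tE)\bar v}{1-\rho t}=\bar v+\Big(1-\frac1\rho\Big)\sum_{k\ge1}\rho^kt^k\,e .
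\end{align*}
The first series has positive coefficients by (A3). Each entry of the second is $1/(rf)$ or $1/(r(1-t)f)$, and these have positive coefficients by (\ref{eq:fg}). So does the third. Every entry of all three has a pole at $1/\rho$. Thus $(\bar h,-\bar h'/t^2)$, $(\bar h,\bar u)$ and $(\bar h,\bar\mu)$ are positive pairs.

Next put $h_\varepsilon=\bar h+\varepsilon t^3\Pi/(1-t)^2$, so that
\begin{equation}\label{eq:eps}
\bar P=h_\varepsilon(I-tE)-\varepsilon t^3\bar u .
\end{equation}
By Lemma \ref{lem:open} we can fix $\varepsilon>0$ so small that
\[
(h_\varepsilon,-h_\varepsilon'/t^2),\qquad(h_\varepsilon,\bar u),\qquad(h_\varepsilon,\bar\mu-K\varepsilon t^2\bar ue_1)
\]
are positive pairs. Then $(h_\varepsilon,\varepsilon\bar u)$ is positive as well. Moreover,
\[
e^Th_\varepsilon(1/\rho)e_1=\varepsilon\rho^{-3}(1-1/\rho)^{-2}>0 .
\]

Finally we pass to polynomials. Let $h$ be a Taylor polynomial of $h_\varepsilon$ of high degree, and let $U$ approximate $\bar U$ as in Lemma \ref{lem:approx}. Then $P\equiv\bar P\equiv h(I-tE)\pmod{t^3}$. Hence $u=(h(I-tE)-P)/t^3$ is a polynomial matrix, and (i) holds. By (\ref{eq:eps}), $u$ tends to $\varepsilon\bar u$ as $h\to h_\varepsilon$ and $U\to\bar U$.

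The kernels of $P(1/\rho)$ and $\bar P(1/\rho)$ are spanned by $U(1/\rho)^{-1}e$ and $\bar U(1/\rho)^{-1}e$, respectively. The second vector is therefore a nonzero multiple of $\bar v$. For $U$ close to $\bar U$, the first can be scaled to a vector $v$ with $v_1=1$, and $v\to\bar v$. Then $\mu=Pv/(1-\rho t)$ is a polynomial vector, (ii) holds, and $\mu\to\bar\mu$. If the approximations are close enough, (iii) follows from Lemma \ref{lem:open} and (iv) from continuity.
\end{proof}

Fix the objects of Proposition \ref{prop:poly}. Let $N\ge3$ exceed the degrees of $h$, $t^2u$ and $\mu$, and let $N\ge\deg P+\kappa_r$. We rescale coefficients as in \cite{Laffey}. Put
\[
\omega_k=\prod_{j=0}^{k-1}\Big(1-\frac jN\Big),\qquad(\Delta z)_{[k]}=\frac{z_{[k]}}{\omega_k}\qquad(0\le k\le N).
\]
Operators on $V$ act on matrix polynomials column by column, and a matrix power series acts on $V$ by multiplication modulo $t^{N+1}$. Define
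\[
q=\Delta h,\qquad Tz=q^{-1}\Delta z,\qquad H=T\,\Gamma_PT^{-1}.
\]

\begin{proposition}\label{prop:H}
If $N$ is sufficiently large, then $H$ has the form (\ref{eq:H}) and is irreducible. It has positive eigenvectors $y$ and $x$, with $Hy=\rho y$ and $x^TH=\rho x^T$, such that
\begin{equation}\label{eq:xy}
y_i>KH_{i1}y_1\quad(i\ne1),\qquad x_1>x_{r+1}.
\end{equation}
\end{proposition}

\begin{proof}
For a power series $z$ let
\[
Sz=\Big(1+\frac1N\Big)\frac{z-z_{[0]}}{t}-\frac{z'}{N},
\qquad\text{that is,}\qquad
(Sz)_{[k]}=\Big(1-\frac kN\Big)z_{[k+1]} .
\]
The factor $1-k/N$ vanishes for $k=N$, so $S$ is well defined modulo $t^{N+1}$ and acts on $V$. Since $\omega_{k+1}/\omega_k=1-k/N$ for $k<N$,
\[
\Delta\Gamma_P\Delta^{-1}z=Sz-\Delta\Big(\frac{P-I}{t}\Big)z_{[0]},
\qquad
Sq=\Delta\Big(\frac{h-I}{t}\Big).
\]
The product rule and $q_{[0]}=I$ give
\[
S(qz)=q\,Sz+(Sq)z_{[0]}-\frac1Nq'(z-z_{[0]}).
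\]
By Proposition \ref{prop:poly}(i), $\Delta((h-P)/t)=qE+\Delta(t^2u)$. Substituting these identities into $Hz=q^{-1}\Delta\Gamma_P\Delta^{-1}(qz)$ yields
\begin{equation}\label{eq:Hz}
Hz=Sz+\frac1NX(z-z_{[0]})+(E+B)z_{[0]},
\qquad X=-q^{-1}q',\quad B=q^{-1}\Delta(t^2u).
\end{equation}

For fixed $k$ we have $\omega_k\to1$ as $N\to\infty$. The polynomials $h,u,\mu$ do not depend on $N$. By Proposition \ref{prop:poly}(iii) and Lemma \ref{lem:open}, the pairs
\[
(q,-q'/t^2),\qquad\big(q,\Delta(t^2u)/t^2\big),\qquad\big(q,\Delta\mu-K\Delta(t^2u)e_1\big)
\]
are therefore positive for large $N$. The first two show that $X_{[k]}$ and $B_{[k]}$ are positive for $k\ge2$, and these coefficients vanish for $k\le1$. So (\ref{eq:Hz}) is the form (\ref{eq:H}).

In the digraph of $H$, the superdiagonal leads from every coordinate to block $N$. From there the positive block $(N,0)$ leads to every coordinate of block $0$, and the superdiagonal leads on to all coordinates. Thus $H$ is irreducible.

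By Proposition \ref{prop:poly}(ii), $\mu_{[0]}=v$ and $\Gamma_P\mu=\rho\mu$. Hence $y=T\mu$ satisfies $Hy=\rho y$ and $y_1=1$. The third positive pair says that all coordinates of $y-KBe_1\in V$ are positive. So $y$ is positive, and $\rho$ is the Perron root of $H$. The first column of $H$ is $e_1+Be_1$, which gives the first part of (\ref{eq:xy}).

Since $e^TP(1/\rho)=0$, the functional $z\mapsto e^Tz(1/\rho)$ is a left eigenvector of $\Gamma_P$ for $\rho$. Therefore $x^Tz=e^T(T^{-1}z)(1/\rho)$ defines a left eigenvector $x$ of $H$ for $\rho$. Taking $z=t^le_1$ with $l\in\{0,1\}$, we find
\[
x_{lr+1}=\sum_{k=0}^{\deg h}\frac{\omega_{k+l}}{\omega_k}\,\rho^{-k-l}\,e^Th_{[k]}e_1
\;\longrightarrow\;\rho^{-l}\,e^Th(1/\rho)e_1\qquad(N\to\infty).
\]
By Proposition \ref{prop:poly}(iv) and $\rho>1$, we have $x_1>x_{r+1}>0$ for large $N$. The whole vector $x$ is then positive by the Perron--Frobenius theorem.
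\end{proof}

Fix such an $N$. For a real parameter $\eta$ put
\[
d_1=1-(m-1)\eta^2,\qquad d_2=\dots=d_m=\eta^2 .
\]
The next step fills in zero entries by the implicit function theorem, in the manner of \cite{DJOD}. The adjustable entries do not control the terms of degree one and two of the associated polynomial matrix, and Lemma \ref{lem:jet} takes care of those terms.

\begin{proposition}\label{prop:M}
There are $\eta_0>0$ and a continuous family of matrices $M(\eta)$, $0\le\eta\le\eta_0$, with $M(0)=H$, whose nonsingular parts are all similar to that of $C$. For $\eta>0$ the matrix $M(\eta)$ is positive, satisfies (\ref{eq:rec}), and its block $(1,1)$ equals $\eta^2A_0$.
\end{proposition}

\begin{proof}
Let $\delta$ range over the $r\times r$ polynomial matrices whose terms have degrees $2,\dots,N$, and put $H^\delta z=Hz+\delta z_{[0]}$. This alters only the positive blocks of block column $0$. For small $\delta$ the matrices $H^\delta$ and $H$ thus have the same sign pattern. By (\ref{eq:H}), $H_{ij}H_{ji}=0$ for $i\neq j$, and block $(1,1)$ of $H$ is zero. Define $M=M(\eta,\delta)$ as follows:
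\begin{itemize}
\item $M_{ii}=d_i$ for all $i$, and block $(1,1)$ is $\eta^2A_0$;
\item if $i\ne j$ and $H_{ij}>0$, then $M_{ij}=H^\delta_{ij}$ and $M_{ji}=d_id_j/H^\delta_{ij}$;
\item for each remaining pair $i<j$, let $M_{ij}=\eta$ and $M_{ji}=\eta d_i$.
\end{itemize}
This matrix depends smoothly on $(\eta,\delta)$ near $(0,0)$, and $M(0,\delta)=H^\delta$. It satisfies (\ref{eq:rec}) and is positive for small $\eta>0$. Its trace is $1$ and its principal minors of order two vanish, so
\begin{equation}\label{eq:jet}
\det(I-tM)\equiv1-t\equiv f=\det P\pmod{t^3}.
\end{equation}

We now bring $M$ to companion form. Let $Z$ be the last block column of the identity matrix of order $m$, and let
\[
L(M)=(M^NZ,\;M^{N-1}Z,\;\dots,\;Z).
\]
If $L(M)$ is invertible, then $L(M)^{-1}ML(M)$ maps block $k$ identically onto block $k-1$ for every $k\ge1$. Hence it equals $\Gamma_Q$ for a unique $Q=Q^M$, whose coefficients are smooth functions of $M$.

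The operator $T$ preserves constant terms, so $T^{-1}H^\delta T=\Gamma_Q$ with $Q=P-t\,T^{-1}\delta$. Also $L(\Gamma_Q)=I$ and $T^{-1}Z=\omega_NZ$. It follows that $L(H^\delta)=\omega_NT$ and
\begin{equation}\label{eq:lin}
Q^{H^\delta}=P-t\,T^{-1}\delta .
\end{equation}
In particular, $Q^M$ is defined for all $(\eta,\delta)$ near $(0,0)$.

Let $G$ be the Taylor polynomial of degree $2$ of $P^{-1}Q^M$, and let $W(G)$ be as in Lemma \ref{lem:jet}. The polynomial matrix $Q^M-PW(G)$ has degree at most $N+1$ by the choice of $N$. Let $\Phi(\eta,\delta)$ be the sum of its terms of degrees $3,\dots,N+1$. The map $\Phi$ is smooth. For $\eta=0$, (\ref{eq:lin}) gives $G=I$, and hence
\[
\Phi(0,\delta)=-t\,T^{-1}\delta .
\]
As $T$ is invertible and block lower triangular, this is a linear bijection from the space of the $\delta$'s onto the space of polynomial matrices with terms of degrees $3,\dots,N+1$. By the implicit function theorem there is a smooth $\delta(\eta)$ with $\delta(0)=0$ and $\Phi(\eta,\delta(\eta))=0$ for small $\eta$.

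Put $M(\eta)=M(\eta,\delta(\eta))$. By Lemma \ref{lem:comp}, $\det Q^M=\det(I-tM)$, so (\ref{eq:jet}) gives $\det G\equiv1\pmod{t^3}$. By Lemma \ref{lem:jet}(iii), the terms of $Q^M-PW(G)$ of degree at most $2$ vanish too. Therefore
\[
Q^M=PW(G)=(I-tC)\,UW(G),
\]
and $\det(UW(G))=1$. Lemma \ref{lem:comp} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:eff}]
By Proposition \ref{prop:nec}, only the construction of $A$ remains. The number $\rho$ is the simple Perron root of every $M=M(\eta)$. So the vectors $y$ and $x$ of Proposition \ref{prop:H} extend continuously to positive right and left eigenvectors of $M(\eta)$, which we denote by the same letters. After decreasing $\eta_0$, we have for $0\le\eta\le\eta_0$
\begin{align}
KM_{i1}y_1&<d_1y_i&&\text{for all }i\ne1,\label{eq:ineff}\\
M_{ij}x_i&>d_ix_j&&\text{for all }i\ne j\text{ with }H_{ij}>0.\label{eq:eff}
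\end{align}
Indeed, it is enough to check these inequalities at $\eta=0$. There (\ref{eq:ineff}) is the first part of (\ref{eq:xy}). Inequality (\ref{eq:eff}) holds for $i\ne1$ because $d_i=0$. For $i=1$ the only case is $j=r+1$, with $H_{1j}=1$, and this is the second part of (\ref{eq:xy}).

Let $n\ge\eta_0^{-2}$, let $\ell$ be an integer with $1\le\ell\le\eta_0^2n$, and put $\eta=\sqrt{\ell/n}$. The numbers $nd_1=n-(m-1)\ell$ and $nd_i=\ell$ for $i\ge2$ are positive integers with sum $n$. Divide $\{1,\dots,n\}$ into $m$ groups of these sizes, and define
\[
a_{\alpha\beta}=\frac{M_{ij}}{d_j}\qquad\text{for $\alpha$ in group $i$ and $\beta$ in group $j$.}
\]
By (\ref{eq:rec}), $A=[a_{\alpha\beta}]$ is a PCM, and its elements within a group equal $1$. One alternative from each of the groups $r+1,\dots,2r$ gives the principal submatrix $A_0$.

\emph{The core.} The vectors that are constant on each group form a subspace containing the range of $A$, and $A$ acts on this subspace as $nM$. Hence $A/n$ and $M$ have similar nonsingular parts, and $A$ has the prescribed core. It is inconsistent, since $\lambda_{\max}=\rho n>n$.

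\emph{Inefficiency for $A$.} The principal right eigenvector of $A$ has the value $y_i$ on group $i$. Multiply its coordinates in group $1$ by $K$. Only the ratios between group $1$ and the other groups change. For $\alpha$ in group $i\ne1$ and $\beta$ in group $1$, (\ref{eq:ineff}) gives
\[
a_{\alpha\beta}<\frac{y_i}{Ky_1}<\frac{y_i}{y_1},
\qquad
a_{\beta\alpha}>\frac{Ky_1}{y_i}>\frac{y_1}{y_i}.
\]
So the new vector dominates the eigenvector.

\emph{Efficiency for $A^T$.} The principal right eigenvector of $A^T$ has the value $x_i/d_i$ on group $i$, because
\[
\sum_j nd_j\,\frac{M_{ji}}{d_i}\,\frac{x_j}{d_j}=n\rho\,\frac{x_i}{d_i}.
\]
For $\alpha$ in group $i$ and $\beta$ in group $j$, the element $(\alpha,\beta)$ of $A^T$ is $d_j/M_{ij}$. The digraph of Theorem \ref{thm:BCC} thus has the arc $\alpha\to\beta$, for $\alpha\neq\beta$, exactly when $M_{ij}x_i\ge d_ix_j$. It contains all arcs within a group. By (\ref{eq:eff}) it also contains all arcs from group $i$ to group $j$ whenever $H_{ij}>0$. Since $H$ is irreducible, the digraph is strongly connected.

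\emph{Case (a).} Take $\ell=1$, and fix $\gamma$ in group $1$. The consistent matrix $[a_{\alpha\gamma}/a_{\beta\gamma}]$ agrees with $A$ whenever $\alpha$ or $\beta$ is in group $1$. Only $m-1$ alternatives lie outside this group, so $A$ is $\binom{m-1}{2}$-perturbed, and $m$ does not depend on $n$.

\emph{Case (b).} Take $\ell=\lfloor\eta_0^2n\rfloor$. Then $\eta\in[\eta_0/2,\eta_0]$. On this interval the finitely many functions $M_{ij}(\eta)/d_j$ are continuous and positive, so their values lie in some interval $[1/c,c]$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
By Theorem \ref{thm:main} it is enough to find a suitable admissible matrix. Put $\sigma_1=\sigma_2=1$ and $\sigma_k=\rho^k$ for $k>J$. Then
\[
F=\exp\Big(-\sum_{k\ge1}\frac{\sigma_k}{k}t^k\Big)=(1-\rho t)\exp\varphi
\]
with a real polynomial $\varphi$. Choose $R\in(1/\rho,1)$ so that $\det(I-tC')$ has no zero in $\D$. With $G=F/(1-t)$, the scalar pair $(G,-G'/t^2)$ is positive, because $-G'/(t^2G)=\sum_{k\ge3}(\sigma_k-1)t^{k-3}$.

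Let $\psi$ be a Taylor polynomial, of order at least $J$, of $\exp(\varphi)/\det(I-tC')\in\cO$. Take a real invertible companion matrix $C''$ with $\det(I-tC'')=\psi$ (the empty matrix if $\psi=1$), and put
\[
C=(\rho)\oplus C'\oplus C'' .
\]
Then $\det(I-tC)\equiv F\pmod{t^{J+1}}$, so $\tr C^k=\sigma_k$ for $k\le J$. In particular (A2) holds.

As the order of $\psi$ grows, $g=\det(I-tC)/(1-t)$ and $g'/t^2$ converge to $G$ and $G'/t^2$. By Lemma \ref{lem:open}, the pair $(g,-g'/t^2)$ is eventually positive. Then $1/\rho$ is the only zero of $g$ in $\D$ and is simple, which gives (A1). The positivity of the coefficients of $-g'/(t^2g)$ is (A3).
\end{proof}

\end{document}
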